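\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Existence and explosion results for time-fractional stochastic Navier-Stokes equations on the two-dimensional torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic Navier-Stokes equations on the two-dimensional torus with a Caputo derivative of order $\eta\in(\frac12,1)$, dissipation $(-\Delta)^{\alpha/2}$, $1<\alpha\le2$, and initial data in $H^4$. We consider locally Lipschitz noise coefficients whose Hilbert-Schmidt norm in $H^4$ grows at most like $\|z\|_{L^2}^{\gamma}$, and show that the sharp exponent for global existence in this class is $\gamma_*=(3\eta-1)/(2\eta)<1$. If $\gamma\le\gamma_*$, there is a unique global mild solution, and its energy has moments of all orders. For each $\gamma\in(\gamma_*,1]$ we give a noise of rank one for which the energy blows up with positive probability before any prescribed time, for all data in an explicit cone of symmetric fields. This noise can be taken linear when $\gamma=1$. Adding a large constant to its amplitude makes finite-time explosion almost sure for these data. Thus the classical global existence theorem for two-dimensional flows with Lipschitz noise fails for every $\eta\in(\frac12,1)$.
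\end{abstract}

\section{Introduction}

The mathematical study of stochastic Navier-Stokes equations (SNSEs, for short) began with Bensoussan and Temam \cite{BT}. One of its basic results is that two-dimensional flows exist for all time when the noise coefficient is Lipschitz and grows at most linearly; see, for instance, \cite{MS}. The reason is that convection does no work, so that It\^o's formula gives a linear inequality for the energy. Goodair and Roodenburg \cite{GR} have recently proved global well-posedness on the torus with linear multiplicative noise and dissipation $(-\Delta)^{\alpha/2}$, $1<\alpha\le2$.

Memory is often modeled by replacing the time derivative with a Caputo derivative. Mild solutions of the resulting Navier-Stokes equations were constructed by de Carvalho-Neto and Planas \cite{CP} and by Zhou and Peng \cite{ZP}. Zou, Lv and Wu \cite{ZLW} added fractional Brownian noise. Liu, R\"ockner and da Silva \cite{LRS} obtained global solutions of time-fractional equations with monotone drift and additive noise. Daw and Lechiheb \cite{DL} constructed maximal solutions of two-dimensional time-fractional SNSEs with additive Hermite noise, and they note that global existence is open for their model. With Wiener noise, the obstacle is that solutions are not semimartingales, so that It\^o's formula is lost.

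Chaudhary, Reich and Nieto \cite{CRN} studied the approximate controllability of time-fractional SNSEs with fractional dissipation and multiplicative Wiener noise in a bounded domain. Their starting point is a statement of existence on an arbitrary interval $[0,T]$ under the usual Lipschitz and linear growth conditions on the noise. Any theory of controllability in $L^p(\Omega;L^2)$ needs such a statement. Their contraction constant, however, depends on the size of the unknown solution, and no a priori bound is given. It is therefore natural to ask which growth of the noise allows global solutions.

We answer this question for spatially regular noise on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. The equation is
\begin{equation}\label{eq}
\partial_t^\eta z+\nu(-\Delta)^{\frac\alpha2}z+(z\cdot\nabla)z+\nabla \mathsf p=\hbar(t,z)\frac{dW}{dt},
\end{equation}
with the incompressibility and initial conditions
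\begin{equation}\label{ic}
\nabla\cdot z=0,\qquad z(0)=z_0.
\end{equation}
Here $z$ is the velocity, which has mean zero, $\mathsf p$ is the pressure, $\nu>0$, $\alpha\in(1,2]$ and $\eta\in(\frac12,1)$. The restriction $\eta>\frac12$ makes the kernel $t^{\eta-1}$ locally square integrable, as the It\^o integral requires. Suppose that $z_0\in H^4$, that $\hbar$ is locally Lipschitz, and that its Hilbert-Schmidt norm in $H^4$ is at most $C(1+\|z\|_{L^2})^\gamma$. We prove that the threshold is
\[
\gamma_*=\frac{3\eta-1}{2\eta}\in\Big(\frac12,1\Big).
\]
Theorem \ref{thm1} gives global existence for all such coefficients when $\gamma\le\gamma_*$. Theorem \ref{thm2} gives, for each $\gamma\in(\gamma_*,1]$, a globally Lipschitz coefficient for which the energy explodes with positive probability, for all data in a cone of symmetric fields. An example is the linear noise
\[
\sigma\langle z,e_1\rangle e_2\,dW,\qquad e_1=\sqrt2\,(0,\sin2x_1),\quad e_2=\sqrt2\,(\sin3x_2,0),
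\]
with one scalar Brownian motion, any $\sigma>0$, and $z_0$ any positive multiple of $e_1$. The explosion needs memory, convection and noise together: if any one of them is removed, the solution is global. Explosion caused by noise is known for specially designed ordinary differential equations \cite{Sch}, and explosion tests exist for scalar stochastic Volterra equations \cite{BP}. We know of no earlier explosion result for \eqref{eq} with Lipschitz noise.

The mechanism is an inverse transfer of energy. We force the second eigenmode of an invariant class and use the combination of energy and enstrophy that does not involve this mode. Such combinations go back to Fj{\o}rtoft \cite{Fj}; see also \cite{Mar,CFM}. Ours has Lorentzian signature, so its logarithm is concave on a cone. The chain rule for the Caputo derivative has a remainder of definite sign for concave functions (see Zacher \cite{Za}). In our setting this remainder turns fluctuations of the flow into growth of the first mode. Most of the work goes into bounding the remainder from below. For this we use the mode coupling behind the Meshalkin-Sinai instability \cite{MeS}, and an identity modeled on Marchaud's formula with second differences \cite[\S5]{SKM}. The proof of Theorem \ref{thm1} starts from the familiar subtraction of a strongly damped stochastic convolution \cite{Fl}. It reaches $\gamma_*$ by using the same kind of remainder to recover a martingale cancellation.

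Section 2 contains the preliminaries. In Section 3, Theorem \ref{thm1} rests on Lemmas \ref{Lreg}--\ref{Lloc}, and Theorem \ref{thm2} uses Lemmas \ref{Lcone}--\ref{Locc} in addition. Section 4 gives an example with three modes.

\section{Notations and preliminaries}

We give $\mathbb T^2$ its normalized Lebesgue measure. Let $H$ be the space of square integrable divergence-free fields of mean zero, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $P$ be the Helmholtz projection. Put $A=-\Delta$ and $A_\alpha=\nu A^{\alpha/2}$. The corresponding Sobolev spaces $H^s$ have the norms $\|z\|_s=\|A^{s/2}z\|$. We write $B(z,w)=P(z\cdot\nabla)w$ and $B(z)=B(z,z)$, and recall that
\begin{gather}
\langle B(z,w),w\rangle=0,\qquad \langle B(z),Az\rangle=0,\label{canc}\\
\|B(z,w)\|_{-3}\le C\|z\|\|w\|,\qquad \|B(z,w)\|_{s-1-\eps}\le C\|z\|_s\|w\|_s.\label{bil}
\end{gather}
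The last bound holds for $s>1$, $\eps\ge0$, and for $s=1$, $\eps>0$.

Let $(\Omega,\FF,\{\FF_t\},\PP)$ satisfy the usual conditions, and let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$. The space of Hilbert-Schmidt operators from $U$ to $H^4$ is denoted by $L_0^2$. The initial value $z_0\in H^4$ is deterministic. We fix $\beta\in(1-\eta,\frac12)$ and write $[\,\cdot\,]_{\beta,J}$ for the $\beta$-H\"older seminorm on an interval $J$.

Put $K_\theta(t)=t^{\theta-1}/\Gamma(\theta)$ for $t>0$, $K=K_\eta$, and $I^\theta f(t)=\int_0^tK_\theta(t-r)f(r)\,dr$.

\begin{definition}
A function $f$ on $[0,T]$ with values in a Hilbert space is called regular if, for some $C,\eps>0$,
\[
\|f(t)-f(s)\|\le C(t^\eta-s^\eta)+C(t-s)^{\eta+\eps},\qquad 0\le s\le t\le T.
\]
We extend $f$ by $f(0)$ to negative times and write its Caputo derivative as
\[
\partial^\eta f(t)=c_\eta\int_0^\infty\frac{f(t)-f(t-h)}{h^{1+\eta}}\,dh,\qquad c_\eta=\frac{\eta}{\Gamma(1-\eta)}.
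\]
\end{definition}

Locally Lipschitz functions of regular functions are regular.

\begin{lemma}\label{Lreg}
If $f$ is regular, then $\int_0^\infty\|f(t)-f(t-h)\|h^{-1-\eta}dh$ is bounded on $[0,T]$, and $f=f(0)+I^\eta\partial^\eta f$. Moreover,
\begin{equation}\label{chain}
2\langle\partial^\eta f(t),f(t)\rangle=\partial^\eta\|f\|^2(t)+c_\eta\int_0^\infty\frac{\|f(t)-f(t-h)\|^2}{h^{1+\eta}}\,dh.
\end{equation}
If $g$ is H\"older continuous, then $I^\eta g$ is regular and $\partial^\eta I^\eta g=g$ on $(0,T]$.
\end{lemma}

\begin{proof}
The bound follows from the definition, and $\partial^\eta f$ is continuous on $(0,T]$ by dominated convergence. Fubini's theorem gives $I^1\partial^\eta f=I^{1-\eta}(f-f(0))$. We apply $I^\eta$ and differentiate to recover $f$. Identity \eqref{chain} holds under the integral sign. If $g\in C^\eps$ with $\eps<1-\eta$, then $I^\eta g-g(0)K_{1+\eta}\in C^{\eta+\eps}$ by \cite[Theorem 3.1]{SKM}. Hence $I^\eta g$ is regular, and the last assertion follows since $I^\eta$ is injective.
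\end{proof}

For $\lambda>0$ let $k_\lambda(t)=t^{\eta-1}E_{\eta,\eta}(-\lambda t^\eta)$, where $E_{\eta,\eta}$ is the Mittag-Leffler function. We use the following standard facts \cite{GKMR}:
\begin{equation}\label{ML}
k_\lambda+\lambda K*k_\lambda=K,\quad \int_0^\infty k_\lambda=\frac1\lambda,\quad 0\le k_\lambda(t)\le\frac{Ct^{\eta-1}}{(1+\lambda t^\eta)^2},\quad |k_\lambda'(t)|\le Ct^{\eta-2}.
\end{equation}
In particular, the operator $k_{A_\alpha}(t)$ defined by the spectral theorem satisfies
\begin{equation}\label{smooth}
\|k_{A_\alpha}(t)z\|_{s+\theta}\le Ct^{\eta-1-\eta\theta/\alpha}\|z\|_s,\qquad 0\le\theta<\alpha.
\end{equation}

\begin{lemma}\label{Lconv}
Let $M=\int_0^\cdot\Phi\,dW$, where $\Phi$ is progressively measurable and $\|\Phi\|_{L_0^2}\le\varrho$. Let $k$ be a kernel with values in $\mathcal L(H^4)$ such that $\|k(t)\|+t\|k'(t)\|\le C_0t^{\eta-1}$. Then $(k*dM)(t)=\int_0^tk(t-r)\,dM(r)$ has locally H\"older continuous paths in $H^4$, and
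\begin{equation}\label{path}
(k*dM)(t)=k(t)M(t)+\int_0^tk'(t-r)\big(M(r)-M(t)\big)\,dr.
\end{equation}
Consequently $\|(k*dM)(t)\|_4\le Ct^{\eta+\beta-1}[M]_{\beta,[0,t]}$ and $E\sup_{t\le T}\|(k*dM)(t)\|_4^p\le C\varrho^p$ for $p\ge2$. The constants depend on $k$ only through $C_0$.
\end{lemma}

\begin{proof}
By the Burkholder-Davis-Gundy (BDG) inequality, the increments of $M$ and $k*dM$ over a time $h$ are $O(\varrho h^{1/2})$ and $O(\varrho h^{\eta-1/2})$ in every $L^p(\Omega)$. Kolmogorov's criterion gives the continuity and $E[M]_{\beta,[0,T]}^p\le C\varrho^p$. To obtain \eqref{path}, integrate by parts on $[0,t-\eps]$ and let $\eps\to0$, using $\eta+\beta>1$. The bounds follow from \eqref{path}.
\end{proof}

By \eqref{path}, $k*dM$ is the convolution of $k$ with the distribution $\dot M$, path by path. It is therefore defined up to any stopping time up to which $M$ is defined.

\begin{definition}
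A maximal mild solution of \eqref{eq}--\eqref{ic} consists of a stopping time $\zeta>0$ and an adapted process $z\in C([0,\zeta);H^4)$ such that, for $t<\zeta$,
\begin{equation}\label{mild}
z(t)=E_{\eta,1}(-t^\eta A_\alpha)z_0-\int_0^tk_{A_\alpha}(t-r)B(z(r))\,dr+(k_{A_\alpha}*dM)(t),
\end{equation}
where $M=\int_0^\cdot\hbar(r,z(r))\,dW(r)$, and such that $\sup_{t<\zeta}\|z(t)\|_4=\infty$ on $\{\zeta<\infty\}$. It is global if $\zeta=\infty$ almost surely.
\end{definition}

\section{Existence and Explosion Results}

We shall use the following conditions.
\begin{enumerate}
\item[(1)] The map $\hbar:[0,\infty)\times H^4\to L_0^2$ is measurable. On bounded subsets of $[0,\infty)\times H^4$ it is Lipschitz in $z$, uniformly in $t$.
\item[(2)] For some $\gamma\ge0$ and $C_\hbar>0$, we have $\|\hbar(t,z)\|_{L_0^2}\le C_\hbar(1+\|z\|)^\gamma$ for all $t$ and $z$.
\item[(3)] $W$ is a scalar Brownian motion and $\hbar(t,z)=\rho(\langle z,e_1\rangle)\,e_2$, where
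\[
e_1=\sqrt2\,(0,\sin2x_1),\qquad e_2=\sqrt2\,(\sin3x_2,0),\qquad \rho(r)=\rho_0+\sigma r(1+r^2)^{\frac{\gamma-1}2},
\]
with $\rho_0\ge0$, $\sigma>0$ and $0<\gamma\le1$.
\end{enumerate}
The coefficient in (3) is globally Lipschitz on $H$, and it satisfies (1) and (2) with the same $\gamma$. It is linear if $\gamma=1$ and $\rho_0=0$.

\subsection{Global existence}

\begin{theorem}\label{thm1}
If conditions $(1)$ and $(2)$ hold with $\gamma\le\gamma_*$, then for every $z_0\in H^4$ the problem \eqref{eq}--\eqref{ic} has a unique global mild solution. Moreover, $E\sup_{t\le T}\|z(t)\|^p<\infty$ for all $T,p\in(0,\infty)$.
\end{theorem}

We first show that only the energy can obstruct continuation.

\begin{lemma}\label{Lloc}
Let $(1)$ and $(2)$ hold with any $\gamma$. There is a unique maximal mild solution. The process $w=z-K*dM$ is regular in $H^1$ on every $[0,T]\subset[0,\zeta)$, and
\begin{equation}\label{weq}
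\partial^\eta w=-A_\alpha z-B(z).
\end{equation}
Almost surely on $\{\zeta<\infty\}$, we have $\limsup_{t\uparrow\zeta}\|z(t)\|=\infty$.
\end{lemma}

\begin{proof}
Compose $B$ and $\hbar$ with the radial retraction onto the ball of radius $n$ in $H^4$. On $[0,n]$ they become Lipschitz maps into $H^3$ and $L_0^2$. By \eqref{smooth} and $\alpha>1$, the norm of $k_{A_\alpha}$ from $H^3$ to $H^4$ is locally integrable. Its norm on $H^4$ is locally square integrable. Thus the right side of \eqref{mild} is a contraction in the norm $\sup_{t\le n}e^{-\lambda t}(E\|z(t)\|_4^2)^{1/2}$ for large $\lambda$. The fixed point has continuous paths by Lemma \ref{Lconv}. The same estimate shows that two solutions agree until one of them leaves the ball. Letting $n\to\infty$ gives the unique maximal solution.

Put $Z=K*dM$. By the first identity in \eqref{ML}, $w=z_0-I^\eta(A_\alpha z+B(z))$ in $H^2$. Hence $z$ is H\"older continuous in $H^2$, and by interpolation also in $H^3$. Then $A_\alpha z+B(z)$ is H\"older continuous in $H^1$, and Lemma \ref{Lreg} gives the regularity and \eqref{weq}.

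Consider the event that $\zeta<\infty$ and $\|z\|<N$ on $[0,\zeta)$. Apply Lemma \ref{Lconv} with $\Phi=\hbar(r,z(r))1_{\{r<\zeta,\ \|z(r)\|<N\}}$. It shows that $Z$ and $k_{A_\alpha}*dM$ are bounded in $H^4$ on $[0,\zeta)$ on this event. By \eqref{canc},
\[
|\langle B(z),Aw\rangle|=|\langle B(z),AZ\rangle|\le\|z\|\|z\|_1\|AZ\|_{L^\infty}.
\]
Also $-\langle A_\alpha z,Aw\rangle\le\|A_\alpha Z\|_1\|w\|_1$. So \eqref{chain} gives $\partial^\eta\|w\|_1^2\le C(1+\|w\|_1)$ with a finite random constant, and $z$ is bounded in $H^1$. Let $\eps=(\alpha-1)/3$. By \eqref{bil}, \eqref{mild} and \eqref{smooth} with $\theta=1+2\eps$, a bound for $z$ in $H^s$, $s\ge1$, implies a bound in $H^{\min(4,s+\eps)}$. After finitely many steps $z$ is bounded in $H^4$. The event therefore has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We may assume that $\gamma=\gamma_*$. Fix $T>0$, $\theta\in(\frac12,\eta)$ and $p>1/(\eta-\theta)$. For $N\ge1$ let $T_N$ be the first time at which $\|z\|\ge N$. By Lemma \ref{Lloc}, $T_N\wedge T<\zeta$. In this proof $M$ is stopped at $T_N$, and the constants do not depend on $N$. The integrand of $M$ has norm at most $CN^\gamma u^\gamma$, where
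\[
u(s)=N^{-1}(1+\|z(s)\|)1_{\{s<T_N\}}\le2.
\]
Put $Y=k_N*dM$ and $v=z-Y$. By Lemma \ref{Lconv}, the event $\Omega_N=\{\sup_{t\le T}\|Y\|_4\le N/4\}$ satisfies $\PP(\Omega_N^c)\le CN^{-(1-\gamma)p}$.

On $[0,T_N\wedge T]$ we have $v=w+NI^\eta Y$. Thus $v$ is regular and $\partial^\eta v=-A_\alpha z-B(z)+NY$. Define
\[
\mathcal D(s)=c_\eta\int_0^\infty\frac{\|v(s)-v(s-h)\|^2}{h^{1+\eta}}\,dh,\qquad F(s)=\big(B(v(s))+Nv(s)\big)1_{\{s<T_N,\ \|v(s)\|\le2N\}}.
\]
Then $\|F\|_{-3}\le CN^2$. By \eqref{canc}, $-\langle B(z),v\rangle=\langle B(v),Y\rangle+\langle B(Y,v),Y\rangle$. Hence, on $\Omega_N$ and for $s<T_N\wedge T$, \eqref{chain} and \eqref{bil} give
\begin{equation}\label{en1}
\partial^\eta\|v\|^2+\mathcal D\le2\langle F,Y\rangle+CN(1+\|Y\|_3^2).
\end{equation}

We split $Y$ according to the age of the noise, and delay $F$ accordingly. Let $\tau_j=2^jN^{-1/\eta}$, $J_0=(0,\tau_0]$ and $J_j=(\tau_{j-1},\tau_j]$ for $j\ge1$. Put
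\[
Y_j=(k_N1_{J_j})*dM,\qquad F_j(s)=\frac1{\tau_j}\int_{\tau_j}^{2\tau_j}F(s-h)\,dh,
\]
\[
\mathcal Y=\sum_{j\ge0}2^{j\eta/2}\|Y_j\|_3,\qquad V=\sum_{j\ge0}\langle F_j,Y_j\rangle.
\]
In the situation of \eqref{en1}, the bound \eqref{bil} and the Cauchy-Schwarz inequality yield
\[
\|F-F_j\|_{-3}\le CN\tau_j^{\eta/2}\mathcal D^{1/2}=C2^{j\eta/2}(N\mathcal D)^{1/2}.
\]
Therefore $2\langle F,Y\rangle\le\mathcal D+CN\mathcal Y^2+2V$. On $\Omega_N$ we obtain
\begin{equation}\label{en2}
\|v\|^2\le\|z_0\|^2+CN+CN\,I^\eta\mathcal Y^2+2I^\eta V\qquad\text{on }[0,T_N\wedge T].
\end{equation}

By \eqref{ML}, $\int_{J_j}k_N^2\le C\tau_0^{2\eta-1}2^{-j(1+2\eta)}$. The choice $\gamma=\gamma_*$ means exactly that $N^{2\gamma}\tau_0^{2\eta-1}=N$. The BDG inequality and Young's convolution inequality thus give
\[
E\int_0^t\|Y_j\|_3^{2p}\,ds\le C\big(N2^{-j(1+2\eta)}\big)^p\,E\int_0^tu^{2\gamma p}\,ds.
\]
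Summing over $j$ by Minkowski's inequality and using H\"older's inequality, we find that
\begin{equation}\label{en3}
E\sup_{s\le t}\big(I^\eta\mathcal Y^2(s)\big)^p\le CN^p\,E\int_0^tu^{2\gamma p}\,ds,\qquad t\le T.
\end{equation}

If $r\ge0$ and $s-r\in J_j$, then $F_j(s)$ is $\FF_r$-measurable. The stochastic Fubini theorem therefore gives $I^\theta V(t)=\int_0^t\langle\Xi(t,r),dM(r)\rangle$, with the adapted integrand
\[
\Xi(t,r)=\sum_j\int_r^tK_\theta(t-s)\,(k_N1_{J_j})(s-r)\,F_j(s)\,ds.
\]
Since $\int k_N=1/N$ and $k_N(t)\le C/(Nt)$, splitting the convolution at its midpoint shows that $K_\theta*k_N\le CK_\theta/N$. Thus $\|\Xi(t,r)\|_{-3}\le CNK_\theta(t-r)$. As $\theta>\frac12$, we get $E|I^\theta V(t)|^p\le CN^{(1+\gamma)p}$. Writing $I^\eta=I^{\eta-\theta}I^\theta$ and using H\"older's inequality, we infer that
\begin{equation}\label{en4}
E\sup_{t\le T}|I^\eta V(t)|^p\le CN^{(1+\gamma)p}.
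\end{equation}

On $\Omega_N\cap\{T_N\le t\}$ we have $\|v(T_N)\|\ge3N/4$. Put $\bar p=(1-\gamma)p$. From \eqref{en2}--\eqref{en4} and Chebyshev's inequality,
\[
\PP(T_N\le t)\le CN^{-\bar p}+C\int_0^tE\,u(s)^{2\gamma p}\,ds
\]
for large $N$, and hence for all $N\ge1$ after increasing $C$. Let $\varphi(t)=\sup_{1\le N\le N_1}N^{\bar p}\,\PP(T_N\le t)$. Since $\bar p<2\gamma p$, for $N\le N_1$ we have
\[
E\,u(s)^{2\gamma p}\le CN^{-2\gamma p}\Big(1+\int_1^Nr^{2\gamma p-1}\PP(T_r\le s)\,dr\Big)\le CN^{-\bar p}(1+\varphi(s)).
\]
Hence $\varphi(t)\le C+C\int_0^t\varphi$, with $C$ independent of $N_1$. Gronwall's lemma gives $\PP(T_N\le T)\le CN^{-\bar p}$ for all $N\ge1$. Since $p$ can be arbitrarily large, both assertions follow.
\end{proof}

\subsection{Explosion}

Let $\mathcal S$ be the space of fields $z\in H^4$ that satisfy $z(-x)=-z(x)$ and have period $\pi$ in $x_1$ and period $2\pi/3$ in $x_2$.

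\begin{theorem}\label{thm2}
Let condition $(3)$ hold with $\gamma_*<\gamma\le1$, and put $\kappa=2(\gamma-\gamma_*)\in(0,1)$. Suppose that
\begin{equation}\label{data}
z_0\in\mathcal S,\qquad\|\nabla z_0\|<3\|z_0\|,\qquad\langle z_0,e_1\rangle>0.
\end{equation}
Then $\limsup_{t\uparrow\zeta}\|z(t)\|=\infty$ almost surely on $\{\zeta<\infty\}$, and the following assertions hold.
\begin{enumerate}
\item[(i)] $\PP(\zeta\le T)>0$ for every $T>0$.
\item[(ii)] For every $T>0$, the solution starting from $rz_0$ satisfies $\PP(\zeta>T)=O(r^{-\kappa})$ as $r\to\infty$.
\item[(iii)] There is a number $\rho_*$, depending only on $\eta,\alpha,\nu,\gamma,\sigma$, such that $\PP(\zeta<\infty)=1$ if $\rho_0\ge\rho_*$.
\end{enumerate}
\end{theorem}

To prove this theorem, we introduce coordinates and establish four lemmas. From now on $M$ denotes the scalar process $\int_0^\cdot\rho(\langle z,e_1\rangle)\,dW$.

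The iteration in Lemma \ref{Lloc} preserves $\mathcal S$, so $z(t)\in\mathcal S$. This space is spanned by the fields $\nabla^\perp\cos(k\cdot x)$ with $0\ne k\in2\mathbb Z\times3\mathbb Z$, where $\nabla^\perp=(-\partial_2,\partial_1)$. On it, $A$ has the simple eigenvalues $4$ and $9$, with eigenvectors $e_1$ and $e_2$. All other eigenvalues are at least $13$. We write
\[
z=ae_2+X,\qquad X=Re_1+y,\qquad y\perp e_1,e_2,
\]
and define
\[
|y|^2=\tfrac15\langle(A-9)y,y\rangle,\qquad|X|^2=R^2+|y|^2,\qquad[X,X']=\tfrac15\langle(9-A)X,X'\rangle.
\]
The norm $|X|$ is equivalent to $\|X\|_1$. On the convex cone $\mathcal C=\{X:R>|y|\}$ define $m>0$ by
\[
m^2=[X,X]=R^2-|y|^2=\tfrac15\big(9\|z\|^2-\|\nabla z\|^2\big).
\]
Assumption \eqref{data} says that $X(0)\in\mathcal C$. We write $m_0$ for the initial value of $m$. Since the noise is parallel to $e_2$, Lemma \ref{Lloc} shows that $X$ is regular in $H^1$.

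We also need the eigenvector $e_3=\frac25\nabla^\perp(\sin2x_1\sin3x_2)$ and the functionals
\[
D=\langle X,e_3\rangle,\qquad S=-\langle B(e_2,X)+B(X,e_2),e_3\rangle,\qquad b_j=-\langle B(X),e_j\rangle.
\]
If $X=\nabla^\perp\psi$, the curl of $B(e_2,X)+B(X,e_2)$ is $\sqrt2\sin3x_2\,\partial_1(\Delta+9)\psi$. Integration by parts gives
\[
S=-\tfrac{2\sqrt2}5\big\langle(\Delta+9)\psi,\ \cos2x_1\,(1-\cos6x_2)\big\rangle=R-\tfrac{31\sqrt2}{10}\,\psi_{26},
\]
where $\psi_{26}$ is the coefficient of $\cos2x_1\cos6x_2$ in $\psi$. As $|y|^2\ge62\psi_{26}^2$, we get $|S-R|\le\frac{\sqrt{31}}{10}|y|$. Therefore
\begin{equation}\label{S}
\tfrac25R\le S\le\tfrac85R\qquad\text{on }\mathcal C.
\end{equation}
We have $B(e_2)=0$, and so $\langle B(e_2,X)+B(X,e_2),e_2\rangle=0$ by \eqref{canc}. Put $(\nu_1,\nu_2,\nu_3)=\nu\,(2^\alpha,3^\alpha,13^{\alpha/2})$. While $X\in\mathcal C$, equation \eqref{weq} gives
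\begin{align}
|\partial^\eta R|&\le\nu_1R+CR(R+|a|),\label{Req}\\
\partial^\eta D&=aS+b_3-\nu_3D,\label{Deq}\\
a&=\langle z_0,e_2\rangle+K*(b_2-\nu_2a+\dot M).\label{aeq}
\end{align}
The convolution in \eqref{aeq} starts at the initial time. We measure the fluctuations of $X$ by
\[
d_h(t)=\frac{|X(t)-X(t-h)|}{R(t)},\qquad q_h=\min(d_h,d_h^2),\qquad G(t)=\int_0^\infty\frac{q_h(t)}{h^{1+\eta}}\,dh,\qquad\GG(t)=\int_0^tG.
\]
Here $z=z_0$, and hence $G=0$, at negative times.

\begin{lemma}\label{Lcone}
We have $X(t)\in\mathcal C$ for all $t<\zeta$. There are $c_2,C_2>0$, depending only on $\eta,\alpha,\nu$, such that
\begin{equation}\label{growth}
R(t)\ge m(t)\ge m_0\exp\big(c_2T^{\eta-1}\GG(t)-C_2T^\eta\big)\qquad\text{for }t\le T,\ t<\zeta.
\end{equation}
\end{lemma}

\begin{proof}
Since $(9-A)X=(9-A)z$, equations \eqref{weq} and \eqref{canc} give
\begin{equation}\label{lor}
[X,\partial^\eta X]=-\nu_1R^2+\tfrac15\langle(A-9)y,A_\alpha y\rangle\ge-\nu_1m^2.
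\end{equation}
For $X,X'\in\mathcal C$ put
\[
u=\frac yR,\qquad u'=\frac{y'}{R'},\qquad r_1=\frac{R'}R,\qquad r_2=r_1\frac{1-|u'|^2}{1-|u|^2}.
\]
Then $r_1r_2=(m'/m)^2$. Expanding $|u-u'|^2$ and writing $\Psi(r)=r-1-\log r\ge0$, we obtain
\begin{equation}\label{breg}
2\log\frac m{m'}-\frac{2[X,X-X']}{m^2}=\Psi(r_1)+\Psi(r_2)+\frac{r_1|u-u'|^2}{1-|u|^2}.
\end{equation}
The number $d=|X-X'|/R$ is at most $\sqrt2|r_1-1|+r_1|u-u'|$. If $r_1\le2$, the right side of \eqref{breg} is therefore at least $cd^2$. If $r_1>2$, it is at least $\Psi(r_1)\ge cd$.

Take $X=X(t)$ and $X'=X(t-h)$, and integrate against $h^{-1-\eta}dh$. Together with \eqref{lor}, this gives
\[
\partial^\eta\log m\ge-\nu_1+cG
\]
as long as $X$ stays in $\mathcal C$. Applying $I^\eta$ and using $K(t-r)\ge K(T)$, we obtain \eqref{growth} on that interval. In particular, $m$ stays away from zero on bounded intervals, so $X$ cannot leave $\mathcal C$ before $\zeta$.
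\end{proof}

Since $X$ is regular, $G$ is bounded on compact subsets of $[0,\zeta)$ and continuous on $(0,\zeta)$. Our aim is to show that $G$ is, on average, at least of order $R^\kappa$.

\begin{definition}
Let $t,\Theta,\Lambda>0$ and $\tau=\Lambda^{-1/\eta}$. The time $t$ is called $(\Theta,\Lambda)$-quiet if $t+2\tau<\zeta$ and $\int_JG\le\Theta|J|$ for every interval $J$ with $t\in J\subset(-\infty,t+2\tau]$.
\end{definition}

The next two lemmas concern a single path. In both of them $t$ is $(\Theta,\Lambda)$-quiet, and
\begin{equation}\label{hyp}
\Lambda\ge R(t),\qquad\Theta\ge\nu,\qquad\Theta\Lambda t^\eta\ge\|z_0\|,\qquad\delta:=(\Theta/\Lambda)^{1/2}\le\delta_0.
\end{equation}
The small number $\delta_0$ and the constants $C$ in these lemmas depend only on $\eta$ and $\beta$. We pass to the rescaled functions
\begin{equation}\label{scale}
\Lambda^{-1}z(t+\tau s)\qquad\text{and}\qquad\Lambda^{-2}\tau^{-1}\big(M(t+\tau s)-M(t)\big)
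\end{equation}
of the variable $s$, keeping the same letters. Relations \eqref{Req}--\eqref{aeq} keep their form, with $\nu_j$ replaced by $\nu_j/\Lambda\le13\delta^2$ and with the initial value $z_0/\Lambda$ at the time $s_0=-t/\tau$. The function $G$ is divided by $\Lambda$. Its averages over intervals $J$ with $0\in J\subset(-\infty,2]$ are thus at most $\delta^2$, and $G(0)\le\delta^2$.

Let $X_*$ and $R_*\le1$ be the values of $X$ and $R$ at $s=0$. Put $a_*=-b_3(X_*)/S(X_*)$, so that $|a_*|\le C$. For $0<\ell\le1$ we use the weight
\[
\varpi_\ell(s)=\ell^\eta(\ell+|s|)^{-1-\eta}1_{\{s\le\ell\}}.
\]
Its integral over $(-\infty,0]$ is $1/\eta$, and its total integral is at most $2/\eta$.

\begin{lemma}\label{Lweak}
For $0<\ell\le1$,
\begin{equation}\label{Xweak}
\int\varpi_\ell\,|X-X_*|\,ds\le C\delta R_*.
\end{equation}
If $\psi\in C^1(\mathbb R)$ and $|\psi|+\ell|\psi'|\le\varpi_\ell$, then
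\begin{equation}\label{aweak}
\Big|\int\psi\,(a-a_*)\,ds\Big|\le C\delta\ell^{-\eta/2}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $s_1\in[\ell,2\ell]$ with $G(s_1)\le2\delta^2$. For $s<\ell$ we have $\varpi_\ell(s)\le C(s_1-s)^{-1-\eta}$. Since $d_h\le q_h^{1/2}+q_h$, the Cauchy-Schwarz inequality gives
\[
\int\varpi_\ell\,|X-X(s_1)|\,ds\le C\delta R(s_1).
\]
In the same way, $G(0)\le\delta^2$ gives $\int_{-\infty}^0\varpi_\ell|X-X_*|\,ds\le C\delta R_*$. Hence $|X(s_1)-X_*|\le C\delta(R_*+R(s_1))$. For small $\delta_0$ this implies $R(s_1)\le2R_*$, and \eqref{Xweak} follows.

Next, write
\[
a=\frac{\partial^\eta D}S-\frac{b_3}S+\mathcal E.
\]
By \eqref{S} and \eqref{Deq}, $|\mathcal E|\le C\delta^2$ for $s>s_0$. For $s<s_0$ we have $|\mathcal E|\le C\|z_0\|/\Lambda$, and $\int_{-\infty}^{s_0}\varpi_\ell\le C/(\Lambda t^\eta)$. Thus \eqref{hyp} gives $\int\varpi_\ell|\mathcal E|\le C\delta^2$. By \eqref{S}, the function $b_3/S$ has a bounded derivative on the convex set $\mathcal C$. So \eqref{Xweak} gives $\int\varpi_\ell|b_3/S+a_*|\le C\delta$. It remains to estimate $\int\psi\,S^{-1}\partial^\eta D\,ds$.

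Put $Q(h)=\int\varpi_\ell\,q_h\,ds$. The nonempty superlevel sets of $\varpi_\ell$ are intervals containing $0$. Therefore
\begin{equation}\label{Q}
\int_0^\infty\frac{Q(h)}{h^{1+\eta}}\,dh=\int\varpi_\ell\,G\,ds\le C\delta^2.
\end{equation}
Define
\[
F_h(s)=\frac{D(s)-D(s-h)}{S(s)}1_{\{d_h(s)\le1\}},\qquad\mathcal J(h)=\int\psi F_h\,ds,\qquad\mathcal I=\int_0^\infty\frac{\mathcal J(h)}{h^{1+\eta}}\,dh.
\]
The last integral converges absolutely by Lemma \ref{Lreg}. The part of the quotient removed by the indicator is at most $Cq_h$. By \eqref{Q}, $\int\psi\,S^{-1}\partial^\eta D\,ds$ therefore differs from $c_\eta\mathcal I$ by at most $C\delta^2$.

We have $|F_h|\le C\min(1,q_h^{1/2})$, and hence $|\mathcal J(h)|\le CQ(h)^{1/2}$. We claim that
\begin{equation}\label{cocycle}
|F_{2h}(s)-F_h(s)-F_h(s-h)|\le C\big(q_h(s)+q_h(s-h)\big).
\end{equation}
If $d_h(s)$ or $d_h(s-h)$ exceeds $\frac14$, this follows from the boundedness of $F$. Otherwise $d_{2h}(s)\le\frac14+\frac5{16}<1$, and the left side equals
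\[
|F_h(s-h)|\,\frac{|S(s-h)-S(s)|}{S(s)}\le Cd_h(s-h)\,d_h(s).
\]
This proves \eqref{cocycle}.

For $h\le\ell$ we have $|\psi(s+h)|\le C\varpi_\ell(s)$ and $|\psi(s+h)-\psi(s)|\le C(h/\ell)\varpi_\ell(s)$. Integrating against $\psi$ and shifting the variable in $F_h(s-h)$, we deduce from \eqref{cocycle} that
\[
|\mathcal J(2h)-2\mathcal J(h)|\le CQ(h)+C\frac h\ell Q(h)^{1/2},\qquad h\le\ell.
\]
A change of variable gives
\[
(2-2^\eta)\,\mathcal I=\int_0^\infty\frac{2\mathcal J(h)-\mathcal J(2h)}{h^{1+\eta}}\,dh.
\]
We split this integral at $h=\ell$. Since $\eta<1$, \eqref{Q} and the Cauchy-Schwarz inequality yield
\[
|\mathcal I|\le C\delta^2+C\delta\Big(\int_0^\infty\frac{\min(1,h^2/\ell^2)}{h^{1+\eta}}\,dh\Big)^{1/2}\le C\delta\ell^{-\eta/2}.\qedhere
\]
\end{proof}

We now show that a quiet time forces a linear functional of the future noise to be small. In the rescaled variables, let $\theta$ be the first $s\in[0,1]$ at which $R(s)/R_*\notin(\frac12,2)$, with $\theta=1$ if there is none.

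\begin{lemma}\label{Lnoise}
There is $\ell_0\in(0,1)$, depending only on $\eta$ and $\beta$, with the following property. If $[M]_{\beta,[0,\theta]}\le1$, then $\theta\ge\ell_0$, and every $\phi\in C_c^\infty((0,\ell_0);\mathbb C)$ with $\int\phi=0$ satisfies
\[
\Big|\int\phi\,dM\Big|\le C_\phi\,\delta,
\]
where $C_\phi$ depends only on $\phi,\eta,\beta$.
\end{lemma}

\begin{proof}
We first derive a mean value formula. Take a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. Let $\mu$ be the derivative of $K_{1-\eta}*(K(1-\chi))$. It is smooth, vanishes on $(-\infty,\frac12]$, and satisfies $K*\mu=K(1-\chi)$. On $(0,\infty)$ we have
\[
K_{1-\eta}*(K(1-\chi))=1-K_{1-\eta}*(K\chi).
\]
Hence $\int\mu=1$ and $|\mu(r)|+|\mu'(r)|\le C(1+|r|)^{-1-\eta}$. Put $\mu_\ell=\ell^{-1}\mu(\cdot/\ell)$ and $\chi_\ell=\chi(\cdot/\ell)$. If $f$ is a constant plus $K*g$, where the distribution $g$ is supported in $[s_0,\infty)$, then
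\begin{equation}\label{mean}
f=\mu_\ell*f+(K\chi_\ell)*g.
\end{equation}

We apply \eqref{mean} to $a$ and to $R$ at the time $s=\ell\le\theta$. The function $\mu_\ell(\ell-\cdot)$ satisfies the hypothesis of Lemma \ref{Lweak} up to a fixed factor. The last term of \eqref{mean} involves only times in $[0,\ell]$, where $R\le2R_*\le2$. The contribution of $\dot M$ is bounded by a constant, by \eqref{path}. From \eqref{aeq} and \eqref{aweak} we get
\[
|a(\ell)|\le C\ell^{-\eta/2}+C\delta^2\int_0^\ell K(\ell-r)|a(r)|\,dr.
\]
The finite number $\bar a=\sup_{0<\ell\le\theta}\ell^{\eta/2}|a(\ell)|$ thus satisfies $\bar a\le C+C\delta^2\bar a$. For small $\delta_0$ it follows that $\bar a\le C$. Now \eqref{Req} and \eqref{Xweak} give
\[
|R(\ell)-R_*|\le C\delta R_*+CR_*\int_0^\ell K(\ell-r)\,r^{-\eta/2}\,dr\le C(\delta+\ell^{\eta/2})R_*.
\]
Choose $\delta_0$ and $\ell_0$ so that $C(\delta_0+\ell_0^{\eta/2})<\frac12$. Then $\theta\ge\ell_0$.

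Finally, let $\psi(r)=-\int_0^\infty K_{1-\eta}(h)\,\phi'(r+h)\,dh$. This function is smooth and vanishes for $r\ge\ell_0$. An integration by parts for $r<-1$ shows that $|\psi|+|\psi'|\le C_\phi\varpi_1$. Moreover $\int\psi=0$, because $\psi$ is the derivative of a function that vanishes at $\pm\infty$. We invert the convolution in \eqref{aeq} and test with $\phi$. Since $\phi$ and $\psi$ have mean zero, we obtain
\[
\int\phi\,dM=\int\Big(\psi+\frac{\nu_2}\Lambda\phi\Big)(a-a_*)\,ds-\int\phi\,\big(b_2(X)-b_2(X_*)\big)\,ds.
\]
On $(0,\ell_0)$ we have $R\le2$, so $|b_2(X)-b_2(X_*)|\le C|X-X_*|$. Lemma \ref{Lweak} with $\ell=1$ completes the proof.
\end{proof}

We return to the original variables. To treat small data, we allow a change of measure. For $\lambda\ge0$ and $T>0$ put $f(t)=\frac12\lambda^2\cos(\lambda^{1/\eta}t)$. By \eqref{growth}, $f/\rho(R)$ is bounded by a deterministic constant on $[0,\zeta\wedge(T+2))$. Girsanov's theorem gives a probability $\PP_\lambda$ equivalent to $\PP$, with $\PP_0=\PP$, and a $\PP_\lambda$-Brownian motion $W^\lambda$ such that
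\[
dM=\rho(R)\,dW^\lambda+f\,dt\qquad\text{on }[0,\zeta\wedge(T+2)).
\]

\begin{lemma}\label{Locc}
There are $\eps_0,p_0,c_*\in(0,1)$, depending only on $\eta,\beta,\sigma$, for which the following holds. Define
\begin{equation}\label{Lambda}
\Lambda(t)=\max\Big\{R(t),\ \big(\rho(R(t))/\eps_0\big)^{\frac{2\eta}{4\eta-1}},\ \lambda\Big\}.
\end{equation}
Let $\Theta\ge\max(1,\nu)$, $L\ge1$ and $0<t_0<t_1\le T$. Let $\mathcal T$ be the set of all $t\in[t_0,t_1]$ such that
\[
t<\zeta,\qquad\GG(t)<L,\qquad c_*\Lambda(t)^\kappa\ge\Theta,\qquad\Theta\Lambda(t)t^\eta\ge\|z_0\|.
\]
Then the Lebesgue measure of $\mathcal T$ satisfies
\[
E_\lambda\big[\,|\mathcal T|\ \big|\ \FF_{t_0}\big]\le\frac{4L}{p_0\Theta}.
\]
\end{lemma}

\begin{proof}
In this proof, quiet means $(\Theta,\Lambda(t))$-quiet. We first show that, for each fixed $t$,
\begin{equation}\label{prob}
\PP_\lambda(t\text{ is not quiet}\mid\FF_t)\ge p_0\qquad\text{on the event }\{t\in\mathcal T\}\in\FF_t.
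\end{equation}
On this event $\Lambda=\Lambda(t)\ge\Theta\ge1$ and $\delta^2=\Theta/\Lambda\le c_*\Lambda^{\kappa-1}\le c_*$. So \eqref{hyp} holds if $c_*\le\delta_0^2$. The functions $1,e^{is},e^{-is}$ are linearly independent on $(0,\ell_0)$. We can therefore fix $\phi\in C_c^\infty((0,\ell_0);\mathbb C)$ with
\[
\int\phi\,ds=\int\phi\,e^{-is}ds=0,\qquad\int\phi\,e^{is}ds=4.
\]

Since $\tau=\Lambda^{-1/\eta}$ is $\FF_t$-measurable, $\widetilde W(s)=\tau^{-1/2}(W^\lambda(t+\tau s)-W^\lambda(t))$ is a Brownian motion for the filtration $\{\FF_{t+\tau s}\}$. Let $g(s)=\rho(R(t+\tau s))/\rho(R(t))$ until $R(t+\tau s)/R(t)$ leaves $(\frac12,2)$ or $t+\tau s$ reaches $\zeta$, and let $g=1$ afterwards. On $(0,\infty)$ the function $\rho$ is increasing and satisfies $\rho(2r)\le2\rho(r)$. Hence $\frac12\le g\le2$. Put
\[
\mathcal N=\int_0^\cdot g\,d\widetilde W,\qquad\xi=\int\phi\,d\mathcal N,\qquad\eps=\rho(R(t))\Lambda^{-\frac{4\eta-1}{2\eta}},\qquad\tilde f(s)=\Lambda^{-2}f(t+\tau s).
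\]
By \eqref{Lambda}, $\eps\le\eps_0$ and $|\tilde f|\le\frac12$. If $t$ is quiet, the rescaled noise in \eqref{scale} equals $\eps\mathcal N+\int_0^\cdot\tilde f$ on $[0,\theta]$. By Lemma \ref{Lnoise}, $t$ is therefore not quiet whenever
\begin{equation}\label{event}
\eps[\mathcal N]_{\beta,[0,1]}\le\tfrac12\qquad\text{and}\qquad\Big|\eps\xi+\int\phi\tilde f\,ds\Big|>C_\phi\delta.
\end{equation}

Conditionally on $\FF_t$, the variable $\xi$ has mean zero, variance at least $\frac14\int|\phi|^2$, and a bounded fourth moment. For every $\FF_t$-measurable complex number $b$, the conditional second moment of $|\xi+b|$ is thus at least $c(1+|b|^2)$, and its fourth moment is at most $C(1+|b|^4)$. The Paley-Zygmund inequality gives constants $c_1>0$ and $p_0\in(0,\frac12)$, independent of $b$, such that
\begin{equation}\label{PZ}
\PP_\lambda(|\xi+b|\ge c_1\mid\FF_t)\ge2p_0.
\end{equation}
By the BDG inequality and Kolmogorov's criterion, we can then choose $\eps_0$ so that
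\begin{equation}\label{small}
\PP_\lambda\big(\eps_0([\mathcal N]_{\beta,[0,1]}+|\xi|)>\tfrac12\ \big|\ \FF_t\big)\le p_0.
\end{equation}

Suppose that the maximum in \eqref{Lambda} is attained by the first or the second entry. In the first case $R(t)=\Lambda\ge1$, so $\rho(R(t))^2\ge\frac12\sigma^2\Lambda^{2\gamma}$ and $\eps^2\ge\frac12\sigma^2\Lambda^{\kappa-1}$. In the second case $\eps=\eps_0$. In both cases
\[
\delta^2\le c_*\max(2\sigma^{-2},\eps_0^{-2})\,\eps^2,
\]
so $C_\phi\delta<c_1\eps$ if $c_*$ is small. By \eqref{PZ} and \eqref{small}, the event \eqref{event} has conditional probability at least $p_0$.

In the remaining case $\Lambda=\lambda$. Then $\tilde f(s)=\frac12\cos(\lambda^{1/\eta}t+s)$ and $|\int\phi\tilde f|=1$. If $c_*$ is so small that $C_\phi\delta<\frac12$, then \eqref{small} shows that \eqref{event} has conditional probability at least $1-p_0$. This proves \eqref{prob}.

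We now bound, path by path, the measure of the times in $\mathcal T$ that are not quiet. Let $t_L=\sup\{t<\zeta:\GG(t)<L\}$. The times $t\in\mathcal T$ with $t+2\Lambda(t)^{-1/\eta}\ge t_L$ have measure at most $2\Theta^{-1/\eta}\le2/\Theta$. At any other time of $\mathcal T$ that is not quiet, the uncentered Hardy-Littlewood maximal function of $G1_{[0,t_L)}$ exceeds $\Theta$. Since $\int_0^{t_L}G\le L$, the weak type inequality bounds the measure of these times by $2L/\Theta$. The total is at most $4L/\Theta$. Integrating \eqref{prob} over $[t_0,t_1]$ and conditioning on $\FF_{t_0}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The assertion about $\|z(t)\|$ is contained in Lemma \ref{Lloc}. For $T>0$, $\lambda\ge0$ and integers $n\ge0$, put
\[
\Lambda_n=\max\big\{\lambda,\ m_0\exp(c_2T^{\eta-1}n-C_2T^\eta)\big\},\qquad\Theta_n=c_*\Lambda_n^\kappa.
\]
By \eqref{growth}, $\Lambda(t)\ge\Lambda_n$ whenever $t\le T$, $t<\zeta$ and $\GG(t)\ge n$. Suppose that an integer $n_0\ge0$ satisfies
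\begin{equation}\label{n0}
\Theta_{n_0}\ge\max(1,\nu),\qquad\Theta_{n_0}\Lambda_{n_0}(T/2)^\eta\ge\|z_0\|.
\end{equation}
On the event $\{\zeta>T,\ \GG(T/2)\ge n_0\}$, each $t\in[T/2,T]$ satisfies $n\le\GG(t)<n+1$ for some $n\ge n_0$. It then belongs to the set $\mathcal T$ of Lemma \ref{Locc} with $\Theta=\Theta_n$ and $L=n+1$. Summing over $n$, we obtain
\begin{equation}\label{sum}
\frac T2\,\PP_\lambda\big(\zeta>T,\ \GG(T/2)\ge n_0\big)\le\frac4{p_0c_*}\sum_{n\ge n_0}\frac{n+1}{\Lambda_n^\kappa}.
\end{equation}

(i) For large $\lambda$, condition \eqref{n0} holds with $n_0=0$. The right side of \eqref{sum} tends to zero as $\lambda\to\infty$, by dominated convergence. Hence $\PP_\lambda(\zeta\le T)>0$ for some $\lambda$. Since $\PP_\lambda$ is equivalent to $\PP$, assertion (i) follows.

(ii) Take $\lambda=0$ and $n_0=0$. Replacing $z_0$ by $rz_0$ multiplies $m_0$, and hence every $\Lambda_n$, by $r$. So \eqref{n0} holds for large $r$, and the right side of \eqref{sum} is $O(r^{-\kappa})$.

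(iii) Take $\lambda=0$ and fix a positive integer $j\ge2C_2/c_2$. Let $T$ be an integer and $n_0=jT$. For $n\ge n_0$,
\[
c_2T^{\eta-1}n-C_2T^\eta\ge\tfrac12c_2T^{\eta-1}n\ge\tfrac12c_2n^\eta.
\]
Thus \eqref{n0} holds for large $T$, and \eqref{sum} gives
\begin{equation}\label{lim}
\PP\big(\zeta=\infty,\ \GG(T/2)\ge jT\big)\to0\qquad\text{as }T\to\infty.
\end{equation}
On the other hand, \eqref{Lambda} shows that for all $t<\zeta$,
\[
c_*\Lambda(t)^\kappa\ge\Theta_*:=c_*(\rho_0/\eps_0)^{\frac{2\eta\kappa}{4\eta-1}}.
\]
Choose $\rho_*$ so that $\rho_0\ge\rho_*$ implies $\Theta_*\ge\max(\nu,16j/p_0)$. This choice does not involve $z_0$. Let $t_0^\eta\ge\|z_0\|$. Lemma \ref{Locc} with $\Theta=\Theta_*$, $L=jT$ and $t_1=T/2$ gives
\[
\Big(\frac T2-t_0\Big)\,\PP\big(\zeta=\infty,\ \GG(T/2)<jT\ \big|\ \FF_{t_0}\big)\le\frac{4jT}{p_0\Theta_*}\le\frac T4.
\]
Letting $T\to\infty$ and using \eqref{lim}, we get $\PP(\zeta=\infty\mid\FF_{t_0})\le\frac12$ almost surely. As $t_0\to\infty$, the left side converges to $1_{\{\zeta=\infty\}}$ by L\'evy's zero-one law. Hence $\PP(\zeta=\infty)=0$.
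\end{proof}

\begin{rmk}
Theorems \ref{thm1} and \ref{thm2} show that conditions $(1)$ and $(2)$ guarantee global existence if and only if $\gamma\le\gamma_*$. In the situation of Theorem \ref{thm2}, there is no deterministic interval $[0,T]$ on which a mild solution exists almost surely, however small the datum is. This remains true if solutions are only required to be continuous in $H^1$. Indeed, by \eqref{bil} and \eqref{smooth}, the uniqueness argument of Lemma \ref{Lloc} also works in $H^1$ under condition $(3)$. Such a solution would agree with $z$ before $\zeta$, and so it would be unbounded on $\{\zeta\le T\}$.
\end{rmk}

\begin{rmk}
Theorem \ref{thm2} concerns the coefficients in $(3)$. It does not assert that every coefficient of linear growth causes explosion. Its proof uses the enstrophy identity in \eqref{canc}, so it does not cover no-slip boundary conditions.
\end{rmk}

\section{Example}

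Take $\gamma=1$ and $\rho_0=0$ in condition (3), and let $z_0=re_1$ with $r>0$. Then $\|\nabla z_0\|=2\|z_0\|$, so \eqref{data} holds. Without noise, the solution is the decaying shear flow $rE_{\eta,1}(-\nu_1t^\eta)e_1$. With the linear noise $\sigma\langle z,e_1\rangle e_2\,dW$, it explodes before any given time with positive probability. This probability tends to one as $r\to\infty$.

The same phenomenon occurs in the Galerkin system on the span of $e_1,e_2,e_3$:
\begin{equation}\label{triad}
\begin{aligned}
\partial_t^\eta R&=-\nu_1R+\tfrac{20}{13}\,aD,\\
\partial_t^\eta a&=-\nu_2a-\tfrac{45}{13}\,RD+\sigma R\,\frac{dW}{dt},\\
\partial_t^\eta D&=-\nu_3D+aR.
\end{aligned}
\end{equation}
Its quadratic terms do no work on the energy $R^2+a^2+\frac{25}{13}D^2$. The projected nonlinearity still satisfies \eqref{canc} and \eqref{bil}, and now $S=R$ and $m^2=R^2-\frac{20}{13}D^2$. The proof of Theorem \ref{thm2} therefore applies without change. If $R(0)>\sqrt{20/13}\,|D(0)|$, the solution of \eqref{triad} explodes before any given time with positive probability.

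Being finite-dimensional, \eqref{triad} satisfies the bounds on the semigroup, the bilinear term and the noise that are used in \cite[Theorem 1]{CRN}, with control operator zero. Those bounds alone thus do not imply existence on a deterministic interval, even when the nonlinearity conserves energy. For spatially regular noise on $\mathbb T^2$, Theorem \ref{thm1} gives the optimal power growth condition under which this conclusion holds.

\end{document}
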